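# Orthogonal series estimates for random design regression: which families of sets admit an oracle inequality?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kohler (2008) proved that hard thresholding in a design adapted Haar system competes, for every design distribution and up to a logarithmic factor, with the best piecewise constant estimate on a partition into dyadic cubes. In this paper we determine all countable families of sets which can take the place of the dyadic cubes, when any orthonormal system depending on the design and any power of $\log n$ are admitted. They are exactly the families in which $k$ sets generate at most $k(\log k)^{O(1)}$ cells. For each of them, Haar wavelets along a suitable ordering of the design points suffice.

More generally, let the number of cells grow with exponent $\gamma\ge1$ and set $\rho=1-1/\gamma$. Under the least favourable design, the best orthogonal series estimate of the indicator function of a single set misses the parametric rate by a power of $n$ whose exponent lies between $\rho/(1+3\rho)$ and $\rho$.

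*AMS classification:* Primary 62G08; secondary 42C40, 05D05.

*Key words and phrases:* dual shatter function, Haar wavelets, hard thresholding, lower bounds, oracle inequality, orthogonal series estimates.

## 1 Introduction

**1.1 Nonparametric regression.** Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $[0,1]^d\times\mathbb R$. Write $\mu$ for the distribution of $X$ and $\mu_n$ for the empirical distribution of $X_1,\dots,X_n$. An estimate $m_n$ of $m(x)=\mathbf E\{Y|X=x\}$ is computed from the $n$ observations and is judged by
$$\mathbf E\int|m_n(x)-m(x)|^2\mu(dx).$$
We are interested in bounds which hold for all $\mu$, including discrete distributions.

**1.2 Orthogonal series estimates.** Let $f_1,\dots,f_K$ be functions on $[0,1]^d$ which are chosen on the basis of $X_1,\dots,X_n$ and are orthonormal in $L_2(\mu_n)$. By an *orthogonal series estimate* we mean
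$$m_n=T_\beta\Big(\sum_{j=1}^K w_j\hat a_jf_j\Big),\qquad \hat a_j=\frac1n\sum_{i=1}^nY_if_j(X_i).\tag{1}$$
The weights $w_j\in[0,1]$ may depend on all the data. The operator $T_\beta$ truncates at $\pm\beta$, where $2\le\beta\le\infty$. Hard thresholding at level $\delta$ is the case $w_j=I_{\{|\hat a_j|>\delta\}}$. Soft thresholding, block thresholding and data-dependent thresholds are covered as well.

For $d=1$, Kohler (2003) constructed a system in which hard thresholding competes with all partitions into intervals. For general $d$, Kohler (2008, Theorem 1) obtained an error bound of order
$$\min_\pi\Big\{\log(n)\frac{|\pi|}{n}+\inf_{f\text{ constant on the sets of }\pi}\int|f-m|^2d\mu\Big\},\tag{2}$$
where $\pi$ ranges over partitions into dyadic cubes of limited depth. He pointed out that these partitions are much more restricted than the univariate ones, and doubted that the univariate construction can be carried over. We ask which sets can replace the dyadic cubes if the orthonormal system may be chosen freely.

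**1.3 Description of the main results.** Let $\mathcal A$ be a nonempty family of Borel subsets of $[0,1]^d$. For $A_1,\dots,A_k\in\mathcal A$, not necessarily distinct, set
$$v(x)=(I_{A_1}(x),\dots,I_{A_k}(x))^T .$$
The nonempty level sets of $v$ are the *cells* of $A_1,\dots,A_k$. Let $N(k)$ be the maximal number of cells of $k$ sets from $\mathcal A$, with $N(0)=1$. This is the dual shatter function of $\mathcal A$. Dyadic cubes satisfy $N(k)\le k+1$, and intervals satisfy $N(k)\le2k+1$.

Theorem 1 shows that this common feature of the two known cases decides the question. For countable $\mathcal A$, the analogue of (2) with some power of $\log n$ holds for all designs if and only if
$$N(k)\le k(\log k)^{O(1)} .$$
The condition remains necessary if $\mu$ is known and $m$ is the indicator function of a single set. Whenever it holds, the bound is attained by univariate Haar wavelets applied to a reordering of the design. So no other kind of orthonormal system enlarges the class of admissible families.

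Theorem 4 treats all other growth rates of $N$. Its upper and lower bounds on the exponent of the rate agree to first order as the growth of $N$ approaches linear growth. As an application we show that, for $d\ge2$, the translates of a bounded set of positive volume are never admissible, whatever its shape.

The main work lies in the necessity, which has two steps. Call a pair among $A_1,\dots,A_k$ a *square* if its two sets cut some cell of the other $k-2$ sets into four nonempty parts. First, many cells force many squares (Lemma 3). Second, each square lets us change one entry of the Gram matrix $(\mu(A_i\cap A_j))_{i\le j}$ while keeping all the others fixed. If there are many squares, there are more Gram matrices than sparse coefficient matrices can account for (Lemma 4).

**1.4 Discussion of related results.** The closest results are the upper bounds of Kohler (2003, 2008). Design adapted Haar wavelets were also studied by Girardi and Sweldens (1997) and by Delouille, Franke and von Sachs (2001). Krebs (2016) extended the multivariate estimate to dependent data, again with dyadic cubes. We are not aware of an earlier necessary and sufficient condition on the family of sets.

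Lower bounds valid for every orthonormal basis go back to Kashin (1985) and Donoho (1993). They use large hypercubes inside the function class, with the measure fixed. Here the class may be parametric, and it is the measure which varies. Counting quantized sparse coefficient vectors is a familiar device, see Donoho (1996). We apply it to Gram matrices.

Our upper bound combines known ingredients. The orderings are those of Welzl (1988) and Chazelle and Welzl (1989). Sharpnack, Krishnamurthy and Singh (2012) built Haar wavelets on spanning trees and bounded the number of nonzero coefficients by the number of cut edges. We extend the wavelets beyond the sample by a leave-one-out argument in the spirit of Haussler, Littlestone and Warmuth (1994).

Squares are the strongly traced pairs of Bollobás and Radcliffe (1995). The proof of Lemma 3 combines the usual induction step for the lemma of Sauer (1972) with a random ordering of the coordinates, a device also used by Haussler (1995). Almost linear shatter functions have recently become important in structural graph theory, see Dreier et al. (2026).

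**1.5 Notation.** We write $\|\cdot\|_\mu$ and $\|\cdot\|_n$ for the norms of $L_2(\mu)$ and $L_2(\mu_n)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. A set *separates* two points if it contains exactly one of them. For real $t\ge0$ we set $N(t)=N(\lfloor t\rfloor)$. The class $\mathcal F_k$ consists of all functions which are constant on each cell of some $k$ sets from $\mathcal A$.

**1.6 Outline.** Section 2 constructs the orthonormal system. Section 3 states the bounds, Section 4 applies them to special families, and Section 5 contains the proofs.

## 2 An orthonormal system in $L_2(\mu_n)$ adapted to a family of sets

For the upper bounds we assume that, for some $c_0>0$, $g\ge1$ and $p\ge0$,
$$N(k)\le c_0\,k^{g}(\log k)^p\qquad(k\ge2).\tag{3}$$
The following lemma is due to Welzl (1988) and Chazelle and Welzl (1989). A proof of this version is included in Section 5. Its constants depend only on $c_0$, $g$ and $p$.

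**Lemma 1** *(a) Let $l\ge2$ points be given, and assume that a random member of $\mathcal A$ separates any two of them with probability at least $\varepsilon$. If $s\in\mathbb N$ and $N(s)<l$, then $\varepsilon\le2\log(l)/s$. In particular, (3) implies $\varepsilon\le c_1l^{-1/g}(\log l)^{p+1}$.*

*(b) Assume (3) and let $n\ge2$. Every set of at most $n$ points has a cyclic order in which each $A\in\mathcal A$ separates at most*
$$H_n=c_2\,n^{1-1/g}(\log n)^{p+2}$$
*points from their successors.*

Now let $\mathcal A$ be countable and satisfy (3). For each finite set of points, fix a cyclic order which minimizes the largest number of points separated from their successors by a member of $\mathcal A$. Ties are broken lexicographically. The order then depends only on the set, and it is measurable because $\mathcal A$ is countable.

The first half of the design is used to reduce the problem to one dimension. Let $Z$ be the set of values of $X_1,\dots,X_{\lfloor n/2\rfloor}$. List it in its cyclic order as $z_1,\dots,z_u$, starting at the lexicographically smallest point. Define $\varphi:[0,1]^d\to Z$ by
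$$\varphi(x)=\begin{cases}x,&x\in Z,\\ \text{the successor of $x$ in the cyclic order of }Z\cup\{x\},&x\notin Z.\end{cases}$$
Set $C_i=\varphi^{-1}(\{z_i\})$. A union $C_i\cup C_{i+1}\cup\dots\cup C_j$ is called a *run*.

Next we group $C_1,C_2,\dots$ into consecutive *blocks*. A block is closed as soon as it contains at least $\log n$ of the points $X_1,\dots,X_n$, counted with multiplicity. The set $C_i$ which closes it is its *core*. Any sets left over at the end are appended to the last block. Thus every block consists of its core and at most two runs, each containing fewer than $\log n$ design points.

Finally, we split the list of blocks into two consecutive parts whose lengths differ by at most one, and continue recursively until single blocks remain. A split into parts with unions $U$ and $U'$ contributes the function
$$\mu_n(U')I_U-\mu_n(U)I_{U'},$$
normalized in $L_2(\mu_n)$. Each such function has empirical mean zero. If the supports of two of them meet, one is constant on the support of the other. Together with $f_1=1$, they therefore form an orthonormal basis $f_1,\dots,f_K$ of the functions which are constant on every block.

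**Lemma 2** *Let $f\in\mathcal F_k$.*

*(a) $\mathbf P\{f(\varphi(X))\ne f(X)\}\le2kH_n/n$.*

*(b) There is a linear combination $\bar f$ of at most $1+kH_n\lceil\log_2n\rceil$ of the $f_j$ which takes only values of $f$ and equals $f\circ\varphi$ outside of at most $2kH_n$ runs. Each of these runs contains fewer than $\log n$ design points.*

## 3 Rate of convergence

The upper bounds use the following assumptions, with constants $\sigma,L>0$:

(A1) $X\in[0,1]^d$ a.s.,

(A2) $\mathbf E\{\exp(t(Y-m(X)))|X\}\le\exp(\sigma^2t^2/2)$ a.s. for all $t\in\mathbb R$,

(A3) $|m|\le L$.

For the lower bounds it suffices to consider $Y=I_A(X)+\epsilon$, where $A\in\mathcal A$ and $\epsilon$ is standard normal and independent of $X$. In this model set
$$R_n=\sup_\mu\ \inf_{m_n}\ \sup_{A\in\mathcal A}\ \mathbf E\|m_n-I_A\|_\mu^2 ,$$
where the infimum is over all estimates (1). The estimate, including its orthonormal system, may therefore depend on $\mu$ and $\mathcal A$.

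**Theorem 1** *For a countable family $\mathcal A$ the following are equivalent.*

*(a) $N(k)=O(k(\log k)^p)$ for some $p\ge0$.*

*(b) There are $b\ge0$ and orthonormal systems in $L_2(\mu_n)$, depending only on $X_1,\dots,X_n$, with the following property. For all $\sigma,L>0$ there is a constant $c$ such that hard thresholding at level $\sigma\sqrt{40\log(n)/n}$ satisfies*
$$\mathbf E\|m_n-m\|_\mu^2\le c\inf_{k\ge1}\Big\{(\log n)^b\,\frac kn+\inf_{f\in\mathcal F_k}\|f-m\|_\mu^2\Big\}$$
*for all $n\ge2$ and all distributions satisfying (A1)–(A3).*

*(c) $R_n=O((\log n)^b/n)$ for some $b\ge0$.*

*If these conditions hold, the Haar system of Section 2 can be used in (b).*

We derive this from two bounds for finite sample size.

**Theorem 2** *Let $\mathcal A$ be countable and satisfy (3). Let $m_n$ be the untruncated hard thresholding estimate for the system of Section 2, with $\delta=\sigma\sqrt{40\log(n)/n}$. Under (A1)–(A3) and for $n\ge2$,*
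$$\mathbf E\|m_n-m\|_\mu^2\le c_3\inf_{k\ge1}\Big\{(\log n)^{p+4}\frac{k}{n^{1/g}}+\inf_{f\in\mathcal F_k}\|f-m\|_\mu^2\Big\},$$
*where $c_3$ depends only on $c_0,g,p,\sigma$ and $L$.*

**Theorem 3** *Let $\mathcal A$ be arbitrary. If $R_n\le\Gamma/n$ for some $n$ and some $\Gamma\ge1$, then*
$$N(k)\le1+k\,N\big(8000\,\Gamma(\log n)^2\big)\qquad\text{for all }1\le k\le n^{1/5}/12 .$$

**Proof of Theorem 1.** Theorem 2 with $g=1$ shows that (a) implies (b), with $b=p+4$. Taking $k=\sigma=L=1$ in (b) gives (c).

Assume (c). Theorem 3 with $n=(12k)^5$ yields
$$N(k)\le1+kN\big(c_4(\log k)^{b+2}\big)\qquad(k\ge2).\tag{4}$$
For large $k$ the argument on the right is at most $\sqrt k/2$, so induction gives $N(k)=O(k^2)$. Inserting this into (4) gives $N(k)=O(k(\log k)^{2b+4})$. Inserting once more gives (a) for every $p>b+2$. □

To describe the remaining families, define
$$\gamma=\inf\{g\ge1:N(k)=O(k^g)\},\qquad \alpha=\inf\{t>0:R_n=O(n^{t-1})\},$$
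and set $\rho=1-1/\gamma$. If $N$ is not polynomially bounded, then $\gamma=\infty$ and $\rho=1$.

**Theorem 4** *Every countable family $\mathcal A$ satisfies*
$$\frac{\rho}{1+3\rho}\le\alpha\le\rho .$$
*The first inequality also holds for uncountable families.*

In particular, for a countable family the rate $n^{-1+o(1)}$ is attainable if and only if $N(k)\le k^{1+o(1)}$. Moreover, if $\alpha<1/4$, then Theorems 2 and 4 show that the Haar system attains the exponent $\alpha/(1-3\alpha)=\alpha+O(\alpha^2)$.

**Remark 1.** The lower bounds concern orthogonal series estimates, not the estimation problem itself. If $\gamma<\infty$, then $\mathcal A$ has finite VC dimension. For countable $\mathcal A$, the standard theory then gives error $O(\log(n)/n)$ for least squares over the functions $I_A$.

**Remark 2.** The unfavourable designs in our proofs are discrete and depend on $n$. The lower bounds do not cover redundant systems, or bases selected with the help of $Y_1,\dots,Y_n$ as in Donoho (1997).

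**Remark 3.** For $\gamma>1$ the two bounds in Theorem 4 do not coincide, and we do not know whether the constant 3 can be reduced. We have not optimized the powers of $\log n$ or the computing time.

## 4 Applications to special families of sets

Our first application shows that a single orthonormal system can serve several shifted dyadic grids at once, with no restriction on the depth.

**Corollary 1** *Fix $t_1,\dots,t_s\in\mathbb R^d$. Let $\mathcal A$ consist of the intersections of $[0,1]^d$ with the cubes*
$$t_i+2^{-j}(z+[0,1)^d)\qquad(1\le i\le s,\ j\ge0,\ z\in\mathbb Z^d).$$
*Then (b) of Theorem 1 holds with $b=4$.*

**Proof.** Insert $k$ cubes in order of decreasing side length, and consider the insertion of a cube of side $2^{-j}$. All earlier cubes are unions of cubes of side $2^{-j}$ from their own grids. Each of the other $s-1$ grids of this mesh cuts the new cube at most once in each coordinate. The new cube therefore meets at most $s^d$ existing cells. Hence $N(k)\le1+s^dk$, and Theorem 2 applies. □

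For $d\ge2$ one cannot allow all shifts, and changing the shape does not help.

**Corollary 2** *Let $d\ge2$, and let $A_0\subset\mathbb R^d$ be a bounded Borel set of positive volume. The family of all sets $(A_0+t)\cap[0,1]^d$, $t\in\mathbb R^d$, satisfies $\alpha\ge(d-1)/(4d-3)$.*

**Proof.** The function $\psi(h)=\mathrm{vol}(A_0\triangle(A_0+h))$ is subadditive, and it equals $2\,\mathrm{vol}(A_0)$ when $\|h\|>\mathrm{diam}(A_0)$. Hence $\psi(h)\ge c_5\|h\|$ for $\|h\|\le\sqrt d$, with $c_5>0$.

Choose $t$ uniformly from a cube containing $[0,1]^d-A_0$. Then $A_0+t$ separates $x,y\in[0,1]^d$ with probability proportional to $\psi(x-y)$. Apply Lemma 1(a) to a grid of $u^d$ points with mesh $1/u$, where $u\ge2$. It gives $N(s)\ge u^d$ whenever $s>c_6u\log u$. So $\gamma\ge d$, and Theorem 4 applies. □

Our last application concerns two categorical covariates for which only certain combinations occur.

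**Corollary 3** *Let $G\subset[0,1]^2$ be nonempty and countable, and let $\mathcal A$ consist of the rows and columns of $G$. Regard $G$ as the edge set of a bipartite graph on its rows and columns. The conditions of Theorem 1 hold if and only if, for some $p$, any $k$ vertices span $O(k(\log k)^p)$ edges.*

**Proof.** If $k$ vertices span $e$ edges, the corresponding sets have between $e$ and $e+k+1$ cells. □

## 5 Proofs

### 5.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (a) If $N(s)<l$, then $s$ independent copies of the random set always leave some pair of points unseparated. Hence $1\le l^2e^{-\varepsilon s}$. Under (3) and for large $l$, we may take $s$ to be a small multiple of $(l/(\log l)^p)^{1/g}$. For bounded $l$ we use $\varepsilon\le1$.

(b) If $\mathcal A$ shatters $2^s$ points, then $N(s)=2^s$. So (3) bounds the VC dimension by a constant $V$. By Sauer's lemma, $\mathcal A$ has at most $(n+1)^V$ traces on the given points. Choose one set for each trace and give it weight one.

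While $l\ge2$ points remain, apply (a) to them, with the random set drawn according to the normalized weights. Join the pair least likely to be separated by an edge, double the weights of the sets separating it, and discard one of its two points. The resulting edges form a spanning tree. A set which separates $h$ of these edges has final weight
$$2^h\le(n+1)^V\prod_{l=2}^n\big(1+c_1l^{-1/g}(\log l)^{p+1}\big).$$
Thus $h=O(n^{1-1/g}(\log n)^{p+2})$.

Take a closed walk which traverses every edge of the tree twice, and order the points by their first visits. In this cyclic order the set separates at most $2h$ points from their successors. □

**Proof of Lemma 2.** If $f(x)\ne f(y)$, then one of the $k$ sets defining $f$ separates $x$ and $y$.

(a) Put $X_0=X$ and $l=\lfloor n/2\rfloor$. Consider the indices $i\in\{0,\dots,l\}$ such that the value $X_i$ occurs only once among $X_0,\dots,X_l$, and $f$ differs at $X_i$ and at its successor in the cyclic order of $\{X_0,\dots,X_l\}$. There are at most $kH_n$ such indices. By exchangeability, $0$ is one of them with probability at most $kH_n/(l+1)\le2kH_n/n$.

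(b) On each block, let $\bar f$ be the value of $f\circ\varphi$ on its core. The sequence $f(z_1),\dots,f(z_u)$ changes its value at most $kH_n$ times. So $\bar f$ differs from $f\circ\varphi$ in at most $kH_n$ blocks, and there only outside the core.

For the same reason, $\bar f$ changes its value between at most $kH_n$ pairs of neighbouring blocks. For $j\ge2$, the coefficient of $f_j$ vanishes unless the support of $f_j$ contains such a pair. Each pair lies in at most $\lceil\log_2n\rceil$ of these supports. □

### 5.2 Proof of Theorem 2

Let $a_j=\int mf_j\,d\mu_n$. Let $\Omega$ be the event that $\max_j|\hat a_j-a_j|\le\delta/2$ and that every run $U$ satisfies
$$\mu(U)\le\max\{4\mu_n(U),\,96\log(n)/n\}.\tag{5}$$
By (A2), the first requirement fails with probability at most $2n\exp(-n\delta^2/(8\sigma^2))=2n^{-4}$.

There are at most $n^2$ runs, and they depend only on the first half of the design. Conditionally on that half, Chernoff's bound for the second half gives
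$$\mathbf P\{\mu_n(U)<\mu(U)/4\}\le\exp(-n\mu(U)/16).$$
This is at most $n^{-6}$ if $\mu(U)\ge96\log(n)/n$. Therefore $\mathbf P(\Omega^c)\le3n^{-4}$.

Every block contains a design point, so $\sup|m_n|^2\le n\|m_n\|_n^2\le\sum_iY_i^2$. By (A2), (A3) and the Cauchy–Schwarz inequality,
$$\mathbf E\{\|m_n-m\|_\mu^2I_{\Omega^c}\}\le c_7/n.\tag{6}$$

Fix $f\in\mathcal F_k$. By (A3) we may assume $|f|\le L$. Let $\bar f$ be as in Lemma 2. On $\Omega$, the thresholded value of $\hat a_j$ differs from $a_j$ by at most $\frac32\min\{|a_j|,\delta\}$. This gives the usual bound (cf. Donoho and Johnstone (1994))
$$\|m_n-m\|_n^2\le\tfrac94\Big(\|\bar f-m\|_n^2+\delta^2\big(1+kH_n\lceil\log_2n\rceil\big)\Big).\tag{7}$$
Every block $B$ is a run with $\mu_n(B)\ge\log(n)/n$, so (5) implies $\mu(B)\le96\mu_n(B)$. Since $m_n-\bar f$ is constant on every block, we have on $\Omega$
$$\|m_n-m\|_\mu\le\sqrt{96}\,\big(\|m_n-m\|_n+\|\bar f-m\|_n\big)+\|\bar f-m\|_\mu .\tag{8}$$

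It remains to bound, in both norms, the three terms of
$$\bar f-m=(\bar f-f\circ\varphi)+(f\circ\varphi-f)+(f-m).$$
By Lemma 2(b) and (5), both squared norms of the first term are at most $4L^2\cdot2kH_n\cdot96\log(n)/n$ on $\Omega$. By Lemma 2(a), both expected squared norms of the second term are at most $8L^2kH_n/n$. For the empirical norm we use here that $\varphi$ fixes the first half of the design and is independent of the second half. Finally, $\mathbf E\|f-m\|_n^2=\|f-m\|_\mu^2$.

Together with (6)–(8) this yields
$$\mathbf E\|m_n-m\|_\mu^2\le c_8\Big(\frac{kH_n(\log n)^2}{n}+\|f-m\|_\mu^2\Big).\qquad\square$$

### 5.3 Proof of Theorem 3

A pair $\{i,j\}$ is a square of $A_1,\dots,A_k$ if and only if there are four points whose vectors $v(x)$ agree outside $\{i,j\}$ and show all four patterns on $\{i,j\}$. It remains a square when other sets are removed. Let $Q(k)$ be the maximal number of squares of $k$ sets from $\mathcal A$.

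**Lemma 3** *For every $k\ge1$,*
$$N(k)\le1+k\,N(\bar Q(k)),\qquad\text{where}\quad \bar Q(k)=\sum_{t=2}^k Q(t)\Big/\binom t2 .$$

**Proof.** Take $A_1,\dots,A_k$ with $N(k)$ cells. Let $T$ be the set of $t\in\{2,\dots,k\}$ for which $\{1,t\}$ is a square of $A_1,\dots,A_t$.

Renumber the sets uniformly at random. Given which sets occupy the first $t$ positions, those in positions $1$ and $t$ form a uniformly distributed pair among them. Hence $\mathbf P\{t\in T\}\le Q(t)/\binom t2$. We can therefore fix a numbering with $|T|\le\bar Q(k)$.

Let $W$ be the set of all $y=(y_2,\dots,y_k)$ such that both $(0,y)$ and $(1,y)$ are values of $v$. Deleting the first coordinate shows that
$$N(k)\le N(k-1)+|W| .$$
Let $y,y'\in W$ be distinct, and let $t$ be the first index at which they differ. Restricted to the first $t$ coordinates, the vectors $(0,y),(1,y),(0,y'),(1,y')$ show that $t\in T$.

So distinct elements of $W$ have distinct restrictions to $T$, and these restrictions correspond to cells of $(A_t)_{t\in T}$. Hence $|W|\le N(\bar Q(k))$. Since $N$ and $\bar Q$ are nondecreasing, summation over $k$ completes the proof. □

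**Lemma 4** *Let $E$ be a set of $r$ squares of $A_1,\dots,A_k\in\mathcal A$, where $r\ge k\ge12$. Assume that every index belongs to at most $D$ members of $E$, and set*
$$q=\frac{r}{48D\log(4k)} .$$
*Let $\lambda\ge1$, and assume that all vectors $v(x)$ have squared Euclidean distance at most $\lambda$ from one linear subspace of $\mathbb R^k$ of dimension at most $q$. If*
$$n\ge2\cdot10^5\,r\lambda\big(\lambda+D\log(4k)\big),\tag{9}$$
*then*
$$R_n\ge\frac{r}{4000\,k\,n\log n}.$$

**Proof.** Set $S=0.014\,r/\log n$ and $M=n/(4r)$, so that $S\le r$ and $M\ge1$. Suppose that the assertion is false, that is, $R_n<S/(56kn)$.

*In the first part of the proof we define the designs.* For each $e\in E$, choose four points $x_e^{st}$ $(s,t\in\{0,1\})$ which exhibit the square, where $(s,t)$ is the pattern on $e$. For $\xi\in\{-1,1\}^E$, let $\mu_\xi$ give the mass
$$\frac1{4r}\Big(1+\frac{(-1)^{s+t}}2\,\xi_e\Big)$$
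to $x_e^{st}$. Masses are added when points coincide. Define $\mu_0$ in the same way with $\xi=0$. Then $\mu_\xi$ is a probability measure with at most $4r$ atoms, each of mass at least $1/(8r)$, and $\mu_\xi\le\frac32\mu_0$.

Write $\Sigma(\nu)=\int vv^Td\nu$. For $e=\{i,j\}$, let $U_e$ be the matrix with ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Then
$$\sum_{s,t}(-1)^{s+t}v(x_e^{st})v(x_e^{st})^T=U_e ,$$
and therefore
$$\Sigma(\mu_\xi)=\Sigma(\mu_0)+\frac{\Xi}{8r},\qquad\text{where}\quad\Xi=\sum_{e\in E}\xi_eU_e .\tag{10}$$

Let $P_0$ be the projection onto the orthogonal complement of the given subspace. The trace of $P_0\Sigma(\mu_0)P_0$ is at most $\lambda$, so at most $q$ of its eigenvalues exceed $\lambda/q$. Remove the corresponding eigenvectors from the range of $P_0$. We obtain an orthogonal projection $P$, independent of $\xi$, with
$$\dim\ker P\le2q,\qquad\|Pv(x)\|^2\le\lambda,\qquad\|P\Sigma(\mu_0)P\|\le\lambda/q .\tag{11}$$

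*In the second part we show that a small error forces sparse coefficients.* Fix $\xi$. By our supposition, there is an estimate (1) whose expected error under $\mu_\xi$ is at most $S/(56kn)$ for each of $A_1,\dots,A_k$.

For each of the finitely many possible designs, complete its system to an orthonormal basis of $L_2(\mu_n)$, and give weight zero to the added functions. Set $\Theta_{ji}=\int f_jI_{A_i}d\mu_n$, and pad the matrix $\Theta$ with zero rows to size $4r\times k$. Then $|\Theta_{ji}|\le1$, and Parseval's identity gives $\Theta^T\Theta=\Sigma(\mu_n)$. Define
$$s_i=\sum_j\min\{n\Theta_{ji}^2,1\} .$$

Let $G$ be the event $\{\mu_n\le2\mu_\xi\}$. By Chernoff's bound, (9) and $r\le k^2$,
$$\mathbf P(G^c)\le4r\exp(-n/(24r))\le1/4 .$$

Let $m=I_{A_i}$, and write $\tilde m_n$ for the estimate before truncation. If truncation changes its value at an atom of $\mu_\xi$, the error at that atom is at least $\beta-1\ge1$. On $G$ we thus have
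$$n\|m_n-m\|_{\mu_\xi}^2\ge\tfrac12\min\{n\|\tilde m_n-m\|_n^2,\,M\}.\tag{12}$$

Given the design, $\sqrt n\,\hat a_j=t_j+\zeta_j$, where $t_j=\sqrt n\,\Theta_{ji}$ and $\zeta_j$ is standard normal. Let $t_j\ne0$. With probability greater than $1/7$ we have $\zeta_j\,\mathrm{sign}(t_j)\le-1$. In that case
$$|w_j(t_j+\zeta_j)-t_j|\ge\min\{|t_j|,1\}\qquad\text{for every }w_j\in[0,1].$$
Let $\Lambda$ be the sum of $\min\{t_j^2,1\}$ over the indices for which this case occurs. Then $n\|\tilde m_n-m\|_n^2\ge\Lambda$, and the conditional mean of $\Lambda$ is at least $s_i/7$. Since $0\le\Lambda\le s_i$, we have $\min\{\Lambda,M\}\ge\Lambda\min\{1,M/s_i\}$ whenever $s_i>0$. So the conditional mean of $\min\{\Lambda,M\}$ is at least $\min\{s_i,M\}/7$.

Using (12) and summing over $i$, we get
$$\mathbf E\Big\{I_G\sum_{i=1}^k\min\{s_i,M\}\Big\}\le14\,nk\cdot\frac{S}{56kn}=\frac S4 .$$
Furthermore, independence and (11) give
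$$\mathbf E\|P(\Sigma(\mu_n)-\Sigma(\mu_\xi))P\|_F^2\le\mathbf E\|Pv(X)\|^4/n\le\lambda^2/n .$$
By Markov's inequality there is therefore a design for which
$$\mu_n\le3\mu_0,\qquad\sum_{i=1}^k\min\{s_i,M\}\le S,\qquad\|P(\Sigma(\mu_n)-\Sigma(\mu_\xi))P\|_F\le\frac{2\lambda}{\sqrt n}.\tag{13}$$
For each $\xi$ we fix one such design, together with its matrix $\Theta$.

*In the third part we assign a short code to $\xi$.* Let $J=\{i:s_i>M\}$. By (13) and (9),
$$|J|\le S/M\le\min\{S,q\}.$$
Obtain the integer matrix $B$ from $\sqrt n\,\Theta$ by rounding all entries towards zero and replacing the columns in $J$ by zero. By (13), $B$ has at most $S$ nonzero entries, and
$$\sum_{i\notin J}\sum_j(\sqrt n\,\Theta_{ji}-B_{ji})^2\le S.\tag{14}$$
The code of $\xi$ is $(J,B)$. Since $k\le r\le n/8$, the number of possible codes is at most
$$(k+1)^S(1+8rk\sqrt n)^S\le n^{4S}=e^{0.056r}.\tag{15}$$

*In the fourth part we show that the code nearly determines $\xi$.* Let $\xi$ and $\xi'$ have the same code, and mark the objects belonging to $\xi'$ with a prime. Let $\Pi$ be the orthogonal projection onto the vectors in the range of $P$ which vanish on $J$. Its kernel has dimension at most $3q$.

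By (14),
$$\|(\Theta-\Theta')\Pi\|_F\le2\sqrt{S/n}.$$
By (11) and the first inequality in (13), both $\Theta\Pi$ and $\Theta'\Pi$ have operator norm at most $\sqrt{3\lambda/q}$. Hence
$$\|\Pi(\Sigma(\mu_n)-\Sigma(\mu_n'))\Pi\|_F\le4\sqrt{\frac{3\lambda S}{qn}}\le48\sqrt{\frac{\lambda D\log(4k)}n}.$$
Set $\Delta=\Xi-\Xi'$. From (10), (13) and (9) we obtain
$$\|\Pi\Delta\Pi\|_F\le\frac{32r}{\sqrt n}\Big(12\sqrt{\lambda D\log(4k)}+\lambda\Big)\le\sqrt r .$$
Splitting $\mathbb R^k$ into the range and the kernel of $\Pi$ now gives
$$\|\Delta\|_F^2\le r+6q\|\Delta\|^2.\tag{16}$$

We use the following inequality (Tropp (2012), Theorem 4.1). For symmetric $k\times k$ matrices $U_e$ with $\|\sum_eU_e^2\|\le D$ and independent uniform signs $\xi_e$,
$$\mathbf P\Big\{\Big\|\sum_e\xi_eU_e\Big\|\ge t\Big\}\le2k\exp\Big(-\frac{t^2}{2D}\Big).$$
In our case $\sum_eU_e^2$ is diagonal with entries at most $D$. So at least $2^{r-1}$ sign vectors satisfy $\|\Xi\|^2\le2D\log(4k)$. Call them regular.

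If $\xi$ and $\xi'$ are regular and have the same code, then (16) and the definition of $q$ give
$$8\,|\{e:\xi_e\ne\xi_e'\}|=\|\Delta\|_F^2\le r+48qD\log(4k)=2r .$$
By Hoeffding's inequality, a Hamming ball of radius $r/4$ in $\{-1,1\}^E$ has at most $2^re^{-r/8}$ elements. Together with (15), this yields
$$2^{r-1}\le2^re^{-0.069r},$$
which is false for $r\ge12$. □

**Proof of Theorem 3.** Let $2\le t\le k$. We claim that
$$Q(t)\le4000\,\Gamma\,t\log n .$$
This is clear if $t<12$ or $Q(t)<t$. Otherwise apply Lemma 4 to $t$ sets with $r=Q(t)\le t^2$ squares. Take $D=\lambda=t$ and the subspace $\{0\}$. The right-hand side of (9) is then at most $2\cdot10^5t^5\le(12k)^5\le n$, and the claim follows.

Consequently
$$\bar Q(k)\le8000\,\Gamma\log(n)(1+\log k)\le8000\,\Gamma(\log n)^2 ,$$
and Lemma 3 gives the assertion. □

### 5.4 Proof of Theorem 4

If $\gamma<\infty$, the bound $\alpha\le\rho$ follows from Theorem 2 with $k=1$ and $g\downarrow\gamma$. If $\gamma=\infty$, it follows from $R_n\le1$. For the lower bound we may assume $\rho>0$. Fix $0<\tau<\rho<\rho'$.

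*In the first part of the proof we show that $Q(t)/t^{1+\tau}$ is unbounded.* Otherwise $\bar Q(k)\le c_9k^\tau$, and Lemma 3 gives $N(k)\le1+kN(c_9k^\tau)$. Choose $g$ with $1/(1-\tau)<g<\gamma$. Since $1+\tau g<g$, induction yields $N(k)=O(k^g)$. This contradicts the definition of $\gamma$.

*In the second part we select squares which are spread evenly over the indices.* Fix an integer $h$ with $h^\tau\ge32$. For a large number $C$, let $k$ be the smallest positive integer with $Q(k)\ge Ck^{1+\tau}$. Then $k\to\infty$ as $C\to\infty$, and
$$Q(t)\le Q(k)(t/k)^{1+\tau}\qquad(t<k).\tag{17}$$

Take $k$ sets with $Q(k)$ squares. Divide the indices into $h$ groups whose sizes differ by at most one. Let the first group consist of the $\lceil k/h\rceil$ indices which lie in the most squares. Any two groups together have at most $4k/h<k$ elements. By (17), the number of squares meeting the first group is therefore at most
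$$h\,Q(k)(4/h)^{1+\tau}\le Q(k)/2 .$$

Let $E$ consist of the remaining $r\ge Q(k)/2$ squares, and set $w=r/k$. For $C\ge2$ we have $w\ge k^\tau$. An index outside the first group lies in at most $2Q(k)h/k\le4hw$ squares. So we can take $D=4hw$ in Lemma 4, which gives
$$q=\frac{k}{192\,h\log(4k)} .$$

*In the third part we show that $\lambda=k^{\rho'}$ is admissible for large $k$.* If $\rho=1$, the subspace $\{0\}$ will do. Otherwise choose $g>\gamma$ with $1-1/g<\rho'$, so that (3) holds with $p=0$.

Take a maximal collection of vectors $v(x)$ whose mutual squared distances exceed $\lambda$. Suppose it has more than $q$ elements. Apply Lemma 1(a) to $\lfloor q\rfloor+1$ of the corresponding points, with the random set uniformly distributed on $A_1,\dots,A_k$. It yields two of these vectors at squared distance
$$O(kq^{-1/g}\log k)=o(k^{\rho'}),$$
which is a contradiction. So the span of the collection has dimension at most $q$. By maximality, every $v(x)$ is within squared distance $\lambda$ of it.

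*Finally we apply Lemma 4.* Since $k\le w^{1/\tau}$ and $\rho'>\tau$, the right-hand side of (9) is
$$2\cdot10^5\,k^{1+\rho'}w\,\big(k^{\rho'}+4hw\log(4k)\big)\le c_{10}w^\kappa,\qquad\text{where}\quad\kappa=1+\frac{1+2\rho'}{\tau}.$$
For $n=\lceil c_{10}w^\kappa\rceil$ we obtain $nR_n\ge w/(4000\log n)$. As $w$ can be made arbitrarily large, $\alpha\ge1/\kappa$. Letting $\tau\uparrow\rho$ and $\rho'\downarrow\rho$ gives $\alpha\ge\rho/(1+3\rho)$. □
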